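# Nonlinear Functional Estimation under Affine Process Noise: Detectable Functionals and Their Symmetries

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which functions of the state can be detectable, in the sense of incremental input/output-to-output stability (δ-IOOS), when the state itself is not. We consider discrete-time systems on a bounded invariant set. Their process noise ranges over a bounded set with non-empty interior and enters only the dynamics, affinely and with uniformly full rank. We prove that the detectable analytic functionals of such a system are exactly the analytic invariants of a closed group of affine maps, although the system need not have any symmetry. Detectability of one analytic functional implies that of another, for all these systems, if and only if every affine symmetry of the first is a symmetry of the second. The gain is then preserved up to a constant factor. In particular, an analytic functional without affine symmetry is detectable only if the full state is. For additive noise and uniformly continuous dynamics, the invariants are the functions of finitely many linear functionals and phases. This description extends to all uniformly continuous functionals if the system is unconstrained and its state is detectable up to a bounded error. As an example, we determine all detectable analytic functionals of a power network model.

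## 1 Introduction

A stable state estimator exists only if the state is detectable [1]. When this fails, one may settle for a function $z=\phi(x)$ of the state, such as a total load, an energy, or a feedback law. Muntwiler, Köhler and Zeilinger [15] showed that an incrementally stable estimator for $z$ exists exactly when the system is incrementally input/output-to-output stable (δ-IOOS). Their condition tests one given functional and leaves its form open, which suggests that nonlinear systems have many detectable nonlinear functionals. In this paper, we ask which functionals can be detectable when the state is not. For process noise of the usual affine type, the answer is restrictive and is determined by the symmetries of the functional.

### 1.1 Related Work

For a linear system, a linear functional is detectable if and only if it vanishes on the undetectable subspace, see [10] and the recent account [9]. The detectable linear functionals are thus the linear invariants of a group of translations.

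For nonlinear systems without process noise, local conditions in terms of Lie derivatives are given in [11,13]. There, every function of the output and its derivatives qualifies, so the form of the functional is not restricted. Functional KKL observers are studied in [18], observers for the set of indistinguishable states in [2], and the predictability of an output from its own past in [12]. The δ-IOOS property was introduced in [15] and applied to systems with unknown parameters in [14]. We are not aware of an earlier description of the set of all δ-IOOS functionals of a nonlinear system.

Groups have long been used in observability theory. Indistinguishability for systems on Lie groups and coset spaces is analyzed in [5,6], and symmetries are exploited for observer design in [3]. In these works, the group is part of the data, and the dynamics and output are compatible with it. Here, no such compatibility is assumed, and the group is a consequence of detectability.

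### 1.2 Contribution

In Section 3, we study systems on bounded invariant sets with affine process noise of full rank. Our starting point is that δ-IOOS compares a functional on two whole sets of successor states, rather than at two points (Lemma 4). The main technical step is a Lipschitz estimate which shows that, for an analytic functional, this comparison determines the successor states up to an affine symmetry (Proposition 6).

This yields the two key results. Analytic functionals are ordered, in terms of detectability, exactly as their affine symmetry groups are ordered by inclusion (Theorem 7). Moreover, the detectable analytic functionals of each system are the analytic invariants of one closed affine group (Theorem 9). Both results preserve exponential rates and need no continuity of the system. For almost every polynomial of high degree, one non-vanishing noise channel already makes functional detectability imply state detectability (Proposition 13).

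In Section 4, we treat additive noise and give conditions under which linear functionals and phases generate all detectable functionals (Theorem 16). Section 5 applies this to state-norm estimation and fault detection, and discusses the limits of the results. Section 6 classifies the detectable analytic functionals of the power system in [15].

### 1.3 Notation

The classes $\mathcal K$, $\mathcal K_\infty$ and $\mathcal{KL}$ are defined as in [15], and $\|\cdot\|$ is the Euclidean or induced norm. For a map $F$ and a set $\mathbb D$, we write $\|F\|_{\mathbb D}=\sup_{d\in\mathbb D}\|F(d)\|$. A *functional* is a map from $\mathbb R^n$ to some Euclidean space, and *analytic* means real analytic on $\mathbb R^n$. The group of affine bijections of $\mathbb R^n$ is $\mathrm{Aff}(n)$. Affine maps from $\mathbb R^m$ to $\mathbb R^n$ carry the Euclidean inner product $\langle\cdot,\cdot\rangle$ and norm $|\cdot|$ of their coefficients.

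## 2 Problem Setup

We study systems of the form

$$
x_{t+1}=f(x_t,v_t,t)+g(x_t,v_t,t)\,d_t,\qquad y_t=h(x_t,v_t,t), \tag{1}
$$

with state $x_t\in\mathbb X\subseteq\mathbb R^n$ and noise $w_t=(d_t,v_t)\in\mathbb D\times\mathbb V$. The process noise $d_t\in\mathbb D\subseteq\mathbb R^m$ does not enter $h$. The vector $v_t$ collects the measurement noise and all other disturbances. The first assumption is in force throughout the paper.

**Assumption 1.** The set $\mathbb D$ has non-empty interior, and $f(x,v,t)+g(x,v,t)d\in\mathbb X$ for all $x\in\mathbb X$, $d\in\mathbb D$, $v\in\mathbb V$ and $t\ge0$.

**Assumption 2.** The sets $\mathbb X$ and $\mathbb D$ are bounded, and $gg^\top\succeq c_gI_n$ holds everywhere for some $c_g>0$.

A *pair* $P$ consists of two solutions $(x,w,y)$ and $(\tilde x,\tilde w,\tilde y)$ of (1) on the same interval $[t_0,t]$. Its *length* is $t-t_0\ge0$, its *terminal error* is $\tilde x_t-x_t$, and its *mismatches* are

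$$
\mu_j=\max\{\|w_j-\tilde w_j\|,\|y_j-\tilde y_j\|\},\qquad t_0\le j<t .
$$

For $\beta\in\mathcal{KL}$, let

$$
\Delta_\beta(P)=\max\Big\{\beta(\|x_{t_0}-\tilde x_{t_0}\|,t-t_0),\ \max_{t_0\le j<t}\beta(\mu_j,t-j-1)\Big\}.
$$

**Definition 3 (Detectable functional).** A functional $\phi$ is *detectable with gain* $\beta\in\mathcal{KL}$ if

$$
\|\phi(x_t)-\phi(\tilde x_t)\|\le\Delta_\beta(P)\quad\text{for all pairs }P. \tag{2}
$$

It is *exponentially detectable with rate* $\lambda\in(0,1)$ if $\beta(r,k)=C\lambda^kr$ is a gain for some $C$. We always enlarge gains so that $\beta(r,0)\ge r$.

This is δ-IOOS [15, Def. 4], with the three comparison functions replaced by their maximum. By [15, Cor. 10], it characterizes the existence of an incrementally stable functional estimator. For $\phi(x)=x$, it is incremental input/output-to-state stability (δ-IOSS), and we say that the state is detectable. Pairs of length zero show that a detectable functional is uniformly continuous on $\mathbb X$.

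## 3 Functional Detectability and Affine Symmetries

We first strengthen (2) in Section 3.1. We then compare two functionals (Section 3.2), describe all detectable analytic functionals of a system (Section 3.3), and relax the rank condition (Section 3.4).

### 3.1 Transition Maps

The *transition maps* of a pair of positive length are the affine map

$$
A(d)=f(x_{t-1},v_{t-1},t-1)+g(x_{t-1},v_{t-1},t-1)\,d
$$

and its counterpart $\tilde A$ for the second solution.

**Lemma 4.** *If $\phi$ is detectable with gain $\beta$, then every pair $P$ of positive length satisfies*

$$
\|\phi\circ A-\phi\circ\tilde A\|_{\mathbb D}\le\Delta_\beta(P).
$$

*Proof.* Replace both $d_{t-1}$ and $\tilde d_{t-1}$ by the same $d\in\mathbb D$. By Assumption 1, this gives a pair with terminal states $A(d)$ and $\tilde A(d)$. The initial states and outputs are unchanged, and no mismatch increases. Now apply (2). ∎

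### 3.2 Comparison of Functionals

**Definition 5 (Symmetry group).** The symmetry group of a functional $\phi$ is
$$\mathrm{Sym}(\phi)=\{T\in\mathrm{Aff}(n):\phi\circ T=\phi\}.$$
The functional is *$G$-invariant* if $G\subseteq\mathrm{Sym}(\phi)$.

This group does not depend on the system, and it is closed if $\phi$ is continuous. The following estimate shows that it accounts for all the ambiguity left by Lemma 4.

**Proposition 6.** *Let $\mathbb D$ be bounded with non-empty interior, and let $\mathcal A$ be a compact set of surjective affine maps $\mathbb R^m\to\mathbb R^n$. Let $\mathcal F$ be a non-empty family of scalar analytic functionals, and let $\psi$ be locally Lipschitz and invariant under $S=\bigcap_{\phi\in\mathcal F}\mathrm{Sym}(\phi)$. Then there are $\phi_1,\dots,\phi_q\in\mathcal F$ and $C>0$ such that, for all $A,\tilde A\in\mathcal A$,*

$$
\|\psi\circ A-\psi\circ\tilde A\|_{\mathbb D}\le C\max_{i\le q}\|\phi_i\circ A-\phi_i\circ\tilde A\|_{\mathbb D}. \tag{3}
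$$

The proof is given in Appendix A.1. It uses the familiar nearest-point argument for stability modulo a group: a violation of (3) would produce an infinitesimal symmetry that is both tangent and normal to an orbit of $S$. The bound is linear even at degenerate critical points of the $\phi_i$, which is why rates are preserved below.

**Theorem 7.** *Let $\phi$ be analytic and $\psi$ be locally Lipschitz. The following are equivalent.*

*(i) $\mathrm{Sym}(\phi)\subseteq\mathrm{Sym}(\psi)$.*

*(ii) For every system (1) satisfying Assumptions 1 and 2, detectability of $\phi$ implies detectability of $\psi$.*

*In this case, if $\phi$ has gain $\beta$, then $\psi$ has gain $C\beta$ for some constant $C$.*

The proof is given in Appendix A.2. For instance, the symmetries of $x_1^4+x_2^4$ on $\mathbb R^2$ are the signed permutations. If this functional is detectable, then so are $x_1^2+x_2^2$ and $\max\{|x_1|,|x_2|\}$. The choice $\psi(x)=x$ answers the question from the introduction.

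**Corollary 8.** *Let $\phi$ be analytic. There is a system satisfying Assumptions 1 and 2 for which $\phi$ is detectable and the state is not, if and only if $\phi$ has an affine symmetry other than the identity.*

Consider $\phi(x)=x_1^3+x_2^5+\dots+x_n^{2n+1}$. Comparing the terms of degrees $2n+1$ and $2n$ shows that a symmetry preserves $x_n$, and induction shows that it is the identity. Under Assumptions 1 and 2, exponential detectability of this one scalar therefore implies exponential detectability of all $n$ states, with the same rate.

Analyticity cannot be replaced by smoothness, since a functional that is constant on $\mathbb X$ is always detectable.

### 3.3 The Group of a System

**Theorem 9.** *Let Assumptions 1 and 2 hold. There is a closed subgroup $G\subseteq\mathrm{Aff}(n)$ such that an analytic functional is detectable if and only if it is $G$-invariant. The same holds, with possibly different groups, for exponential detectability and for exponential detectability with any prescribed rate.*

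The proof is given in Appendix A.2. For continuous dynamics, a suitable group can be read off from the solutions, without computing any gain.

**Assumption 10.** The right-hand side of the state equation in (1) is uniformly continuous in $(x,w)\in\mathbb X\times\mathbb D\times\mathbb V$, uniformly in $t$.

**Definition 11 (Indistinguishable sequence).** A sequence of pairs $P_k$ is *indistinguishable* if the lengths tend to infinity, the differences of the initial states are bounded, and the largest mismatch of $P_k$ tends to zero.

Such a sequence satisfies $\Delta_\beta(P_k)\to0$ for every $\beta\in\mathcal{KL}$. For surjective affine maps $A$ and $\tilde A$, let $\Gamma(A,\tilde A)$ be the set of all $T\in\mathrm{Aff}(n)$ whose graph is contained in $\{(A(d),\tilde A(d)):d\in\mathbb R^m\}$. If $m=n$, its only element is $\tilde A\circ A^{-1}$.

**Proposition 12.** *Let Assumptions 1, 2 and 10 hold. Let $G$ be the closed group generated by all $\Gamma(A,\tilde A)$, where $(A,\tilde A)$ is a limit of the transition maps of an indistinguishable sequence. Then every continuous $G$-invariant functional is detectable, and every detectable analytic functional is $G$-invariant.*

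The proof is given in Appendix A.3.

### 3.4 Noise of Low Rank

Without process noise, nothing of this kind holds. For $x_{t+1}=x_t$ and $y_t=\phi(x_t)$ on a bounded set, any continuous $\phi$ is detectable. For typical polynomials, however, a single noise channel is enough.

**Proposition 13.** *Let $k\ge8n+1$. Lebesgue-almost every real polynomial $\phi$ on $\mathbb R^n$ of degree at most $k$ has the following property. For every system satisfying Assumption 1 with $\mathbb X$ and $\mathbb D$ bounded and $\inf\|g\|>0$, if $\phi$ is detectable with gain $\beta$, then the state is detectable with gain $C\beta$ for some $C$.*

The exceptional set of polynomials does not depend on the system. The proof in Appendix A.4 is a dimension count in the spirit of [17]. It shows that a parametrized line is determined by the values of $\phi$ along it.

## 4 Additive Process Noise

In this section, $m=n$ and $g=I_n$, so that the relevant symmetries are translations. We also cover the *unconstrained* case $\mathbb X=\mathbb D=\mathbb R^n$, where analyticity is not needed.

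### 4.1 Reduction to the Estimation Error

For a functional $\phi$, define $p_\phi(e)=\sup_{x\in\mathbb R^n}\|\phi(x+e)-\phi(x)\|$.

**Proposition 14.** *For an unconstrained system with additive noise, a functional $\phi$ is detectable with gain $\beta$ if and only if $p_\phi(\tilde x_t-x_t)\le\Delta_\beta(P)$ for all pairs $P$.*

*Proof.* Sufficiency is immediate. For necessity, add the same vector to $d_{t-1}$ and $\tilde d_{t-1}$, or to both initial states if the length is zero. This moves $x_t$ to any desired point and changes neither the terminal error nor $\Delta_\beta(P)$. ∎

For example, every subgradient $\zeta$ of a convex scalar $\phi$ satisfies $|\zeta^\top e|\le p_\phi(e)$. If $\phi$ is detectable, all the linear functionals $\zeta^\top x$ are therefore detectable with the same gain.

### 4.2 Linear Functionals and Phases

The next assumption says that the state is detectable up to a bounded error. It holds trivially if $\mathbb X$ is bounded.

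**Assumption 15.** There are $c\ge0$ and $\beta_0\in\mathcal{KL}$ with $\|\tilde x_t-x_t\|\le\max\{c,\Delta_{\beta_0}(P)\}$ for all pairs $P$.

Let $E\subseteq\mathbb R^n$ be the set of limits of the terminal errors of indistinguishable sequences, and let $G$ be the closed subgroup of $\mathbb R^n$ generated by $E$. In a suitable basis, every closed subgroup of $\mathbb R^n$ equals $\{0\}^{n_1}\times\mathbb Z^{n_2}\times\mathbb R^{n-n_1-n_2}$ [4, Ch. VII, §1]. Hence there are matrices $L\in\mathbb R^{n_1\times n}$ and $\Theta\in\mathbb R^{n_2\times n}$, whose rows together are linearly independent, such that

$$
G=\{e: Le=0,\ \Theta e\in2\pi\mathbb Z^{n_2}\}.
$$

With sine and cosine taken componentwise, define

$$
\phi_\star(x)=(Lx,\ \cos\Theta x,\ \sin\Theta x). \tag{4}
$$

**Theorem 16.** *Let the noise be additive, and let Assumptions 1, 10 and 15 hold. Suppose that either*

*(a) $\mathbb X$ and $\mathbb D$ are bounded and $\phi$ is analytic, or*

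*(b) the system is unconstrained and $\phi$ is uniformly continuous.*

*Then $\phi_\star$ is detectable, and $\phi$ is detectable if and only if it is a function of $\phi_\star$.*

The proof is given in Appendix B.1. Since uniform continuity is necessary for detectability, case (b) describes all detectable functionals. Phases can occur even if nothing in the system is periodic.

**Example 17.** Consider the unconstrained scalar system

$$
x_{t+1}=x_t+d_t,\qquad y_t=(x_t^2,\ x_t^3-x_t).
$$

With $e=\tilde x-x$ and $s=\tilde x+x$, we have $\tilde y-y=\big(es,\ e\,(\tfrac34s^2+\tfrac14e^2-1)\big)$. Thus $|e|\le\max\{3,\|\tilde y-y\|\}$, so $|e_t|\le\max\{6,2\mu_{t-1}\}$ and Assumption 15 holds. If $\tilde y-y\to0$ and $e$ has a non-zero limit, then $s\to0$ and $e^2\to4$. Together with the constant solutions $\pm1$, this gives $E=\{0,\pm2\}$.

The detectable functionals are therefore exactly the continuous functions of period $2$. In particular, $\cos\pi x$ is detectable, but no non-constant polynomial is.

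**Remark 18.** Assumption 15 cannot be dropped in case (b). For $x_{t+1}=x_t+d_t$ and
$$y=\phi(x)=(\cos x,\sin x,\cos\sqrt2x,\sin\sqrt2x),$$
the distance $\|\phi(x)-\phi(\tilde x)\|$ depends only on $\tilde x-x$. At time $t>t_0$ it is at most $(1+\sqrt3)\mu_{t-1}$, so $\phi$ is detectable. Since $\phi$ is injective, it can be a function of (4) only if $\phi_\star(x)=Lx$ with $L\ne0$. But the state is not detectable, because constant solutions can be arbitrarily far apart while their outputs remain bounded.

## 5 Discussion

We now return to two applications proposed in [15, Rem. 1], and then to the role of the detectability notion.

### 5.1 Relation to State-Norm Estimation

It is observed in [15, Sec. 5.2] that detectability of $\|x\|$ implies the non-incremental IOSS property, and that the converse fails. Under additive noise, it is as strong as detectability of the full state.

**Corollary 19.** *Let the noise be additive, and let the system be unconstrained or $\mathbb X$ be bounded. Then $\|x\|$ is detectable if and only if the state is detectable. A gain $\beta$ for the norm gives the gain $\beta$ for the state in the unconstrained case. It gives the gain $(1+R/r)\beta$ if $\|x\|\le R$ on $\mathbb X$ and $\mathbb D$ contains a ball of radius $r$.*

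The proof is given in Appendix B.2.

### 5.2 Relation to Fault Detection and Reduced Models

Residual generation for fault detection estimates the noise-free output $h(x)$. For linear time-invariant systems, this functional is always detectable [8, Lem. 3.1]. Example 17 shows that this fails for nonlinear systems. In the setting below, it holds precisely when the system has a counterpart of the Kalman decomposition.

**Corollary 20.** *Consider an unconstrained system $x_{t+1}=f(x_t)+d_t$, $y_t=h(x_t)+v_t$, with $f$ and $h$ uniformly continuous, that satisfies Assumption 15. Then $h$ is detectable if and only if there is a closed subgroup $H\subseteq\mathbb R^n$ such that*

$$
h(x+e)=h(x),\qquad f(x+e)-f(x)\in H\qquad\text{for all }x\in\mathbb R^n,\ e\in H, \tag{5}
$$

*and the induced system on $\mathbb R^n/H$ is δ-IOSS in the quotient metric. In this case, one can take $H=G$.*

The proof is given in Appendix B.2. If the output is detectable, every detectable functional is thus a function of the state of one detectable model of dimension $n_1+n_2$.

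### 5.3 Role of the Detectability Notion

Our results depend on two features of the framework in [15]. First, an estimator must be exact when it receives the true initial state, noise and outputs, for every admissible noise sequence. This is the natural requirement if $d$ contains a known input. It is stronger than asking for an error of the size of the noise. For the unconstrained system $x_{t+1}=x_t+d_t$, $y_t=\|x_t\|$, the estimate $y_{t-1}$ of $\|x_t\|$ has error at most $\|d_{t-1}\|$, although the norm is not detectable by Corollary 19.

Second, the estimate at time $t$ does not use $y_t$. If the mismatch in $(v_t,y_t)$ is added to (2), Proposition 14 and its proof remain valid for outputs $y=Cx+v$. For nonlinear outputs they do not, since $h$ itself can then be read off.

## 6 Power System Example

We consider the model of [15, Sec. 6] on any connected network with $N\ge2$ buses. Its state $x=(\theta,\omega,P^L,P^M)\in\mathbb X=\mathbb R^{4N}$ consists of phase angles, frequencies, loads and mechanical powers. With sampling time $\tau>0$, it obeys

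$$
\begin{aligned}
\theta^+&=\theta+\tau\omega+d^\theta,\\
\omega^+&=\omega-\tau M^{-1}\big(D\omega-P^M+P^L+Q(\theta)\big)+d^\omega,\\
(P^L)^+&=P^L+d^L,\qquad (P^M)^+=P^M+d^M,\qquad y=(\omega,P^M)+v .
\end{aligned} \tag{6}
$$

Here $M\succ0$ and $D$ are diagonal, and $Q_i(\theta)=\sum_jb_{ij}\sin(\theta_i-\theta_j)$. The weights $b_{ij}=b_{ji}$ are positive on the lines and zero otherwise. The noise sets are boxes with the origin in their interior.

It is shown in [15] that the total load is detectable and the state is not. We can now list all detectable analytic functionals. Let $\mathbf 1$ denote the vector of ones.

**Proposition 21.** *An analytic functional of system (6) is detectable if and only if it is a uniformly continuous function of*

$$
Lx=\big(P^M,\ \mathbf 1^\top P^L,\ \mathbf 1^\top M\omega\big).
$$

Since $\mathbb X$ is unbounded, the proof in Appendix C applies Lemma 4 directly. For the four-bus network of [15], six linear functionals of the sixteen states generate all detectable analytic functionals. The only ones that depend on the loads alone are functions of the total load. No individual bus frequency is detectable in the strictly causal sense of Definition 3, although each is measured.

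## 7 Conclusion

On bounded invariant sets with affine process noise of full rank, the detectability of an analytic functional depends only on its affine symmetry group. Functional estimation can succeed where state estimation fails only if this group is non-trivial. For additive noise, under the conditions of Theorem 16, the search for detectable functionals reduces to a search for linear functionals and phases. For noise of low rank we treated only generic polynomials, and a classification in that case remains open.

## A Proofs of Section 3

We repeatedly use that an analytic function on $\mathbb R^m$ which vanishes on $\mathbb D$ vanishes identically.

### A.1 Proof of Proposition 6

**Part I: Reduction.** The open sets $\mathrm{Aff}(n)\setminus\mathrm{Sym}(\phi)$, $\phi\in\mathcal F$, cover the complement of $S$. By second countability, there is a sequence $\phi_1,\phi_2,\dots$ in $\mathcal F$, possibly with repetitions, such that $S=\bigcap_i\mathrm{Sym}(\phi_i)$.

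Let $\mathcal N$ be the subspace of all $b$ with $\nabla\phi_i(x)^\top b=0$ for all $i$ and $x$. Translations by $\mathcal N$ belong to $S$ and hence preserve $\psi$. If $\mathcal N=\mathbb R^n$, then $\psi$ is constant and (3) is trivial.

Otherwise, choose linear coordinates $x=(x',x'')$ with $\mathcal N=\{x'=0\}$. All $\phi_i$ and $\psi$ depend only on $x'$. A common symmetry $T'$ of the $\phi_i$ in the variable $x'$ gives $T'\times\mathrm{id}\in S$, so it preserves $\psi$. The $x'$-components of the maps in $\mathcal A$ again form a compact set of surjective maps. We may therefore assume $\mathcal N=\{0\}$.

**Part II: Factorization.** Let $A,B:\mathbb R^m\to\mathbb R^n$ be affine, with $A$ surjective. We claim the following.

(a) If $B$ is surjective and $\phi_i\circ B=\phi_i\circ A$ for all $i$, then $B=T\circ A$ with $T\in S$.

(b) If $\nabla\phi_i(A(d))^\top B(d)=0$ for all $i$ and $d$, then $B=\xi\circ A$ for an affine vector field $\xi$ whose flow lies in $S$.

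Let $u$ be in the kernel of the linear part of $A$, and write $B(d+su)=B(d)+sb$. In case (a), $\phi_i(B(d)+sb)$ does not depend on $s$, and surjectivity of $B$ gives $b\in\mathcal N$. In case (b), subtracting the identities at $d+u$ and $d$ gives $\nabla\phi_i(A(d))^\top b=0$, so again $b\in\mathcal N$. Hence $b=0$, and $B=\xi\circ A$ for an affine map $\xi$.

In case (a), $\xi$ is surjective and $\phi_i\circ\xi=\phi_i$, so $\xi\in S$. In case (b), $\nabla\phi_i^\top\xi=0$ on $\mathbb R^n$. The flow of $\xi$ then consists of affine bijections that preserve every $\phi_i$.

**Part III: The estimate.** If the claim fails, there are $A_k,\tilde A_k\in\mathcal A$ with

$$
\|\psi\circ A_k-\psi\circ\tilde A_k\|_{\mathbb D}>k\max_{i\le k}\|\phi_i\circ A_k-\phi_i\circ\tilde A_k\|_{\mathbb D}. \tag{A.1}
$$

Along a subsequence, $A_k\to A$ and $\tilde A_k\to\tilde A$ in $\mathcal A$. The left side of (A.1) is bounded. Hence $\phi_i\circ A=\phi_i\circ\tilde A$ for all $i$, first on $\mathbb D$ and then on $\mathbb R^m$. By (a), $\tilde A=T\circ A$ for some $T\in S$.

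Consider the orbit $O_k=\{T'\circ\tilde A_k:T'\in S\}$. By (a), it is the set of surjective $B$ with $\phi_i\circ B=\phi_i\circ\tilde A_k$ for all $i$. Fix a closed ball around $A$ that contains only surjective maps. Its intersection with $O_k$ is compact. Both $A_k$ and $T^{-1}\circ\tilde A_k\in O_k$ tend to $A$. For large $k$, the orbit $O_k$ therefore has a point $\hat A_k$ nearest to $A_k$, and $r_k=|A_k-\hat A_k|\to0$.

Replacing $\tilde A_k$ by $\hat A_k$ changes neither side of (A.1). In particular, $r_k>0$. Along a further subsequence,
$$B_k=(A_k-\hat A_k)/r_k\to B,\qquad |B|=1.$$
Since $\psi$ is locally Lipschitz, the left side of (A.1) is $O(r_k)$. Dividing by $kr_k$ and passing to the limit gives

$$
\nabla\phi_i(A(d))^\top B(d)=0
$$

for all $i$ and $d\in\mathbb D$, and hence for all $d\in\mathbb R^m$. By (b), $B=\xi\circ A$, where the flow $T_s$ of $\xi$ lies in $S$.

The curve $s\mapsto T_s\circ\hat A_k$ stays in $O_k$, and its distance to $A_k$ is minimal at $s=0$. Differentiating the squared distance gives $\langle B_k,\xi\circ\hat A_k\rangle=0$. In the limit,
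$$0=\langle B,\xi\circ A\rangle=|B|^2=1,$$
a contradiction. ∎

### A.2 Proof of Theorems 7 and 9

**Part I: Transfer of gains.** All transition maps send $\mathbb D$ into the bounded set $\mathbb X$. Since $\mathbb D$ has interior points, their coefficients are bounded, and in particular $\bar g=\sup\|g\|<\infty$. By Assumption 2, their closure $\mathcal A$ is a compact set of surjective maps.

Let $\mathcal F$ and $\psi$ be as in Proposition 6, with all members of $\mathcal F$ detectable. Let $\beta$ be a common gain of the resulting $\phi_1,\dots,\phi_q$, and let $\ell$ be a Lipschitz constant of $\psi$ on $\mathbb X$. For a pair of positive length, (3) and Lemma 4 give

$$
\begin{aligned}
\|\psi(x_t)-\psi(\tilde x_t)\|&\le\|\psi\circ A-\psi\circ\tilde A\|_{\mathbb D}+\ell\bar g\,\|d_{t-1}-\tilde d_{t-1}\|\\
&\le(C+\ell\bar g)\,\Delta_\beta(P),
\end{aligned} \tag{A.2}
$$

where we used $\beta(r,0)\ge r$. For length zero, the left side is at most $\ell\Delta_\beta(P)$. Thus a constant multiple of $\beta$ is a gain for $\psi$.

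**Part II: Theorem 7.** Under (i), apply Part I to the components of $\phi$. This proves (ii) and the statement on the gain.

If (i) fails, choose $T\in\mathrm{Sym}(\phi)$ and $a$ with $\psi(T(a))\ne\psi(a)$. Let $\mathbb D\subset\mathbb R^n$ be a closed ball around the origin, so small that $\mathbb X_0=a+\mathbb D$ and $\mathbb X_1=T(a+\mathbb D)$ are disjoint. On $\mathbb X=\mathbb X_0\cup\mathbb X_1$, define

$$
x_{t+1}=\begin{cases}a+d_t,&x_t\in\mathbb X_0,\\ T(a+d_t),&x_t\in\mathbb X_1,\end{cases}\qquad y_t=0 .
$$

Assumptions 1 and 2 hold. Since $\phi(x_{t+1})=\phi(a+d_t)$ and $\phi$ is Lipschitz on $\mathbb X$, the functional $\phi$ is exponentially detectable. The constant solutions $a$ and $T(a)$ have zero mismatch, so $\psi$ is not detectable.

**Part III: Theorem 9.** Fix one of the three detectability properties. Let $\mathcal F$ be the family of all scalar analytic functionals with this property, and put $G=\bigcap_{\phi\in\mathcal F}\mathrm{Sym}(\phi)$. An analytic functional with the property has its components in $\mathcal F$, so it is $G$-invariant. Conversely, a $G$-invariant analytic functional has the property by Part I, because finitely many gains of the given type are bounded by one gain of that type. ∎

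### A.3 Proof of Proposition 12

We first replace the gain by a sequential condition.

**Lemma 22.** *Let Assumptions 10 and 15 hold, and let $\|\phi(x)-\phi(\tilde x)\|\le\kappa(\|x-\tilde x\|)$ on $\mathbb X$ for some $\kappa\in\mathcal K$. If the difference of the terminal values of $\phi$ tends to zero along every indistinguishable sequence, then $\phi$ is detectable.*

*Proof.* By [16, Prop. 7], there are $\alpha_1,\alpha_2\in\mathcal K_\infty$ with $\beta_0(r,k)\le\alpha_1(\gamma(r,k))$, where $\gamma(r,k)=\exp(-k)\alpha_2(r)$. Terminal errors are thus bounded by $\max\{c,\alpha_1(\Delta_\gamma(P))\}$. Hence

$$
\Omega(s)=\sup\{\|\phi(x_t)-\phi(\tilde x_t)\|:\Delta_\gamma(P)\le s\}
$$

is finite and non-decreasing. It suffices to show that $\Omega(s)\to0$ as $s\to0$. Then $\Omega\le\alpha$ for some $\alpha\in\mathcal K_\infty$, and (2) holds with $\beta=\alpha\circ\gamma$.

Suppose instead that $\Delta_\gamma(P_k)\to0$ while the terminal values of $\phi$ differ by at least $\epsilon>0$. If the lengths have a bounded subsequence, then the initial differences and all mismatches tend to zero along it. By Assumption 10, so do the terminal errors, which is a contradiction.

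Hence the lengths tend to infinity. Choose integers $l_k\to\infty$, not exceeding the lengths, such that $\epsilon_k=\exp(l_k)\Delta_\gamma(P_k)\to0$. Split $P_k$ into a head and a tail, where the tail consists of the last $l_k$ steps. The head satisfies $\Delta_\gamma\le\epsilon_k$, so the initial differences of the tails are bounded. The mismatches of the tails are at most $\alpha_2^{-1}(\epsilon_k)$. The tails thus form an indistinguishable sequence, again a contradiction. ∎

We next show that, for surjective affine $A,\tilde A$ and any $d\in\mathbb R^m$,

$$
\tilde A(d)=T(A(d))\quad\text{for some }T\in\Gamma(A,\tilde A). \tag{A.3}
$$

The kernels of the two linear parts have equal dimension, so they have a common complement $U$. Both maps restrict to bijections from $d+U$ onto $\mathbb R^n$, and $T=\tilde A\circ(A|_{d+U})^{-1}$ satisfies (A.3).

Now let $\phi$ be continuous and $G$-invariant. Since $\mathbb X$ is bounded, Assumption 15 holds and a function $\kappa$ as in Lemma 22 exists. Every subsequence of an indistinguishable sequence has a further subsequence along which the transition maps converge to some $(A,\tilde A)$ and both last process noises converge to the same $d$. The terminal states then converge to $A(d)$ and $\tilde A(d)$, where $\phi$ takes the same value by (A.3). Lemma 22 shows that $\phi$ is detectable.

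Conversely, let $\phi$ be analytic and detectable. By Lemma 4, every limit $(A,\tilde A)$ satisfies $\phi\circ A=\phi\circ\tilde A$ on $\mathbb D$, and hence on $\mathbb R^m$. Thus $\Gamma(A,\tilde A)\subseteq\mathrm{Sym}(\phi)$. Since $\mathrm{Sym}(\phi)$ is a closed group, it contains $G$. ∎

### A.4 Proof of Proposition 13

**Part I: Lines.** We show that almost every $\phi$ satisfies the following for all $a,\tilde a,p,q\in\mathbb R^n$ and all non-zero $b,\tilde b\in\mathbb R^n$.

(a) If $\phi(a+sb)-\phi(\tilde a+s\tilde b)=0$ for all $s$, then $(a,b)=(\tilde a,\tilde b)$.

(b) If $\nabla\phi(a+sb)^\top(p+sq)=0$ for all $s$, then $p=q=0$.

Fix parameters that violate the conclusion of (a) or (b). The expression in the hypothesis is a polynomial in $s$ that depends linearly on $\phi$. We bound the rank of this linear map from below. Let $\sigma$ be an affine function with $\sigma(a+sb)=s$.

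In (a), suppose first that the two lines differ as sets. Choose an affine function $\chi$ that vanishes on the second line but not identically on the first. The polynomials $\chi\sigma^i$, $0\le i<k$, have the linearly independent images $\chi(a+sb)s^i$.

If the lines coincide as sets, then $\sigma(\tilde a+s\tilde b)=\nu_0+\nu_1s$ with $(\nu_0,\nu_1)\ne(0,1)$. For odd $i\le k$, the image of $\sigma^i$ is $s^i-(\nu_0+\nu_1s)^i$. It has degree $i$ if $\nu_1\ne1$, and degree $i-1$ otherwise. These $\lceil k/2\rceil$ images are independent.

In (b), suppose first that $p$ and $q$ are not both multiples of $b$. Choose $\zeta\perp b$ that is not orthogonal to both of them. The polynomials $\zeta^\top(x-a)\,\sigma(x)^i$, $0\le i<k$, have the independent images $\zeta^\top(p+sq)s^i$. Otherwise, $p+sq=(\nu_0+\nu_1s)b$ with $(\nu_0,\nu_1)\ne0$. The images $is^{i-1}(\nu_0+\nu_1s)$ of $\sigma^i$, $1\le i\le k$, are then independent.

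The rank is thus always at least $\lceil k/2\rceil\ge4n+1$, while there are $4n$ parameters in each of (a) and (b). The dimension of a semialgebraic family is at most the dimension of its base plus the largest dimension of a fiber, and projections do not increase dimension [7, Ch. 4]. The polynomials that violate (a) or (b) therefore form a semialgebraic set of positive codimension, which is a null set.

**Part II: Transition maps.** Let $\phi$ satisfy (a) and (b), and let $A,\tilde A$ be non-constant affine maps. Choose $u$ outside the kernels of both linear parts, and restrict to the lines $s\mapsto d+su$. By (a), $\phi\circ A=\phi\circ\tilde A$ implies $A=\tilde A$. By (b), $(\nabla\phi\circ A)^\top B=0$ implies $B=0$ for every affine $B$.

The closure $\mathcal A$ of the set of transition maps is compact and consists of non-constant maps. We claim that
$$|A-\tilde A|\le C\|\phi\circ A-\phi\circ\tilde A\|_{\mathbb D}\quad\text{on }\mathcal A.$$
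Otherwise, take $A_j,\tilde A_j$ that violate this with $C=j$. Along a subsequence, they converge to maps with $\phi\circ A=\phi\circ\tilde A$, so $A=\tilde A$. Along a further subsequence, $(A_j-\tilde A_j)/|A_j-\tilde A_j|$ converges to some $B\ne0$ with $(\nabla\phi\circ A)^\top B=0$, a contradiction. The estimate (A.2) with $\psi(x)=x$ completes the proof. ∎

## B Proofs of Sections 4 and 5

### B.1 Proof of Theorem 16

We have $\phi_\star(x)=\phi_\star(\tilde x)$ if and only if $\tilde x-x\in G$. Hence $\phi$ is a function of $\phi_\star$ if and only if every element of $G$ is a period of $\phi$.

Suppose this is the case. By Assumption 15, the terminal errors $e_k$ of an indistinguishable sequence are bounded. Every subsequence thus has a further subsequence with $e_k\to e\in E$. With $x_k$ denoting the first terminal state,

$$
\|\phi(x_k+e_k)-\phi(x_k)\|=\|\phi(x_k+e_k)-\phi(x_k+e)\|\to0 .
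$$

Here we used uniform continuity, on bounded sets in case (a) and on $\mathbb R^n$ in case (b). It also provides the function $\kappa$ in Lemma 22, so $\phi$ is detectable. This applies in particular to $\phi_\star$.

Conversely, let $\phi$ be detectable and $e\in E$. The transition maps of a corresponding indistinguishable sequence are $a_k+d$ and $\tilde a_k+d$, with $\tilde a_k-a_k\to e$. Lemma 4 gives

$$
\sup_{d\in\mathbb D}\|\phi(\tilde a_k+d)-\phi(a_k+d)\|\to0 .
$$

In case (b), the choice $d=x-a_k$ yields $\phi(x+e)=\phi(x)$ for all $x$. In case (a), $a_k\to a$ along a subsequence, so this identity holds on $a+\mathbb D$, and hence on $\mathbb R^n$. The periods of $\phi$ form a closed group that contains $E$, and therefore contains $G$. ∎

### B.2 Proof of Corollaries 19 and 20

**Corollary 19.** Detectability of the state implies that of its norm by the triangle inequality. In the unconstrained case, the converse follows from Proposition 14, since $p_\phi(e)=\|e\|$ for $\phi(x)=\|x\|$.

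In the bounded case, let $a+d$ and $\tilde a+d$ be the transition maps of a pair $P$. By Lemma 4, the affine function
$$d\mapsto\|\tilde a+d\|^2-\|a+d\|^2$$
is bounded in modulus by $2R\Delta_\beta(P)$ on $\mathbb D$. Its gradient is $2(\tilde a-a)$, so $r\|\tilde a-a\|\le R\Delta_\beta(P)$. Consequently,
$$\|\tilde x_t-x_t\|\le\|\tilde a-a\|+\mu_{t-1}\le(1+R/r)\Delta_\beta(P).$$
Pairs of length zero are covered by $\beta(s,0)\ge s$. ∎

**Corollary 20.** If a subgroup $H$ with the stated properties exists, then $\operatorname{dist}(\tilde x_t-x_t,H)\le\Delta_\beta(P)$ for some $\beta$. Since $h$ is uniformly continuous and $H$-periodic, it is detectable.

Conversely, let $h$ be detectable. By Theorem 16, it is $G$-periodic. Take $x\in\mathbb R^n$ and an indistinguishable sequence with terminal errors $e_k\to e\in E$. As in Proposition 14, shift the last noises so that the terminal states are $x$ and $x+e_k$. Then append one step with equal noise in both solutions. The new mismatch $\|h(x+e_k)-h(x)\|$ tends to zero, so the extended sequence is indistinguishable. Hence $f(x+e)-f(x)\in E$.

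The set of all $e$ with $f(x+e)-f(x)\in G$ for every $x$ is a closed group. It contains $E$, and therefore $G$. This proves (5) for $H=G$.

Finally, take two solutions of the induced system, and lift their initial states to points whose distance equals the quotient distance. With the same noise sequences, this gives a pair of the original system with the same outputs. By (4), $\operatorname{dist}(\tilde x-x,G)\le C\|\phi_\star(\tilde x)-\phi_\star(x)\|$ for some $C$. Detectability of $\phi_\star$ now yields the δ-IOSS bound. ∎

## C Detectable Functionals of the Power System

We prove Proposition 21.

**Sufficiency.** This extends the computation for the total load in [15, App. C]. Since $\mathbf 1^\top Q=0$,

$$
\mathbf 1^\top M\omega^+=\mathbf 1^\top M\omega-\tau\mathbf 1^\top(D\omega-P^M+P^L)+\mathbf 1^\top Md^\omega. \tag{C.1}
$$

Let $t\ge t_0+2$, and recall that $(\omega,P^M)=y-v$. Equation (C.1) at time $t-2$ expresses $\mathbf 1^\top P^L_{t-2}$ linearly in the outputs and noises at times $t-2$ and $t-1$. By (6), the same then holds for $\mathbf 1^\top P^L_{t-1}$, $\mathbf 1^\top P^L_t$ and $P^M_t$. By (C.1) at time $t-1$, it also holds for $\mathbf 1^\top M\omega_t$.

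For $t\le t_0+1$, the vector $Lx_t$ is linear in the initial state and the noise. Hence $Lx$ is exponentially detectable, and every uniformly continuous function of it is detectable.

**Necessity.** Let $\phi$ be analytic and detectable. For any $\vartheta\in\mathbb R^N$, the states $0$ and $(\vartheta,0,-Q(\vartheta),0)$ are noise-free equilibria with zero output. Let two solutions rest there for $k$ steps. Then apply $d=(u,0,0,0)$ to both, with $u$ in a small ball around the origin. The resulting states still have zero output. The transition maps of the next step differ by the constant vector

$$
e(\vartheta,u)=\Big(\vartheta,\ -\tau M^{-1}\big[Q(\vartheta+u)-Q(\vartheta)-Q(u)\big],\ -Q(\vartheta),\ 0\Big).
$$

Lemma 4 with $k\to\infty$ and analyticity show that $e(\vartheta,u)$ is a period of $\phi$. These vectors form a connected set that contains the origin. They therefore lie in the identity component of the closed group of periods, which is a linear subspace. Thus their whole span consists of periods.

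Let $(c_\theta,c_\omega,c_L,c_M)$ be orthogonal to this span. The Jacobian of $Q$ at the origin is the weighted Laplacian of a connected graph, so it is symmetric with kernel $\mathbb R\mathbf 1$.

For $u=0$, we obtain $c_\theta^\top\vartheta=c_L^\top Q(\vartheta)$ for all $\vartheta$. Since $Q$ is bounded, $c_\theta=0$. Differentiating at the origin then gives $c_L\in\mathbb R\mathbf 1$.

It follows that $\chi=c_\omega^\top M^{-1}Q$ satisfies $\chi(\vartheta+u)=\chi(\vartheta)+\chi(u)$ for all $\vartheta$ and small $u$. Its gradient is therefore constant, and it is zero because $\chi$ is bounded. Evaluating the gradient at the origin gives $c_\omega\in\mathbb R M\mathbf 1$.

Every vector orthogonal to the span thus lies in the row space of $L$, so the span contains $\ker L$. Hence $\phi(x)=\phi(L^\dagger Lx)$, where $L^\dagger$ is the pseudoinverse. Since $\phi$ is detectable, it is uniformly continuous, and so is $\phi\circ L^\dagger$. ∎
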